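\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\title[Weak Strategy-Proofness: A Short Proof]{Weak Strategy-Proofness on Rich Domains\\ with Three Alternatives: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\tableofcontents

\section*{Introduction}

An electorate has to pick one of three alternatives, $X=\{x,y,z\}$, and all three are always on the ballot. The voters form a continuum $[0,1]$, and each of them ranks the alternatives strictly. We write $xyz$ for the ranking $x\succ y\succ z$. Carlstein (2020) determined the fair voting rules that small coalitions cannot manipulate, when the set of admissible rankings is rich. We recall the model and then give a short, self-contained proof of that theorem.

A \textbf{domain} $U$ is a nonempty set of rankings. A \textbf{profile} $u$ on $U$ lists the proportion, or weight, $u(r)\geq 0$ of voters who hold each ranking $r$. The weights add up to $1$ and vanish outside $U$. We say that $r$ \emph{occurs} in $u$ if $u(r)>0$. We write profiles as sums, so that in
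\[
t\cdot yxz+(1-t)\cdot xyz
\]
a proportion $t$ holds $yxz$ and everyone else holds $xyz$.

A \textbf{voting rule} $F$ gives each profile $u$ on $U$ either a winner $F(u)\in X$ or a tie, $F(u)=\varnothing$. Ties are required to be nongeneric. Carlstein leaves this term informal, and uses winners at all the profiles constructed in the proof, including those in which only two rankings occur. We need only the following form of the requirement, which we take as part of the definition of a voting rule.

\smallskip
\textbf{Nongeneric ties} (G). For each nonempty $V\subseteq U$, the profiles on $V$ that have a winner are dense among all profiles on $V$.\footnote{This holds, for instance, if the ties have measure zero, or are nowhere dense, among the profiles on each $V$. The theorem would be false if genericity referred to $V=U$ alone. On $U=\{xyz,yxz,yzx\}$, declare a tie when the rankings that occur are exactly $xyz$ and $yxz$; elsewhere elect $x$ if $u(xyz)>2/3$, and $y$ if not. This rule meets all the other hypotheses.}

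\smallskip
There are four axioms.

\smallskip
\textbf{Pareto} (P). An alternative does not win if there is another that all voters prefer to it.

\smallskip
\textbf{Anonymity} (A). The outcome depends on the weights of the rankings, and not on who holds them. Our notation has this built in.

\smallskip
\textbf{Neutrality} (N). If renaming the alternatives by a permutation $\sigma$ turns a profile $u$ on $U$ into a profile $u_\sigma$ on $U$, and $u$ has a winner, then $F(u_\sigma)=\sigma(F(u))$.

\smallskip
\textbf{Weak Strategy-Proofness} (WSP). For some $\varepsilon>0$, no coalition of size less than $\varepsilon$ can, by reporting other rankings in $U$, replace the winner with a new winner that all its members prefer.

\smallskip
WSP says nothing about deviations that start or end at a tie. Removing the bound on the size of the coalition gives \textbf{Strategy-Proofness} (SP). The weak version was introduced by Dasgupta and Maskin (2019), following a suggestion of Shengwu Li.

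Two classical rules appear in the conclusion.

\smallskip
\textbf{Borda Count.} Each voter gives $2$, $1$ and $0$ points to the first, middle and last alternative. The set of alternatives with the highest average score is $F^B(u)$.

\smallskip
\textbf{Condorcet's Method.} The set $F^C(u)$ consists of the alternatives that are preferred to each rival by at least half of the voters.

\smallskip
Off finitely many hyperplanes, each of these sets has at most one element. Rules are compared up to ties: $F=F^B$ means that $F(u)\in F^B(u)$ at \emph{every} profile $u$ where $F$ has a winner, and likewise for $F=F^C$.

A domain is \textbf{rich} if each alternative is in the middle of one of its rankings. Equivalently, it meets each of the pairs
\[
\{yxz,\ zxy\},\qquad \{xyz,\ zyx\},\qquad \{xzy,\ yzx\}.
\]
Among the rich domains are the two \textbf{Condorcet cycles},
\[
U^{CC}=\{xyz,\ yzx,\ zxy\}\qquad\text{and}\qquad \{yxz,\ xzy,\ zyx\}.
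\]
For finite electorates, Barbie, Puppe and Tasn\'adi (2006) showed that the Borda Count cannot be manipulated on such cycles. Theorem~6 of Dasgupta and Maskin (2019), as stated by Carlstein, says that P, A, N and SP leave only $F^B$ and $F^C$ on a rich domain. Carlstein weakened SP to WSP.

\medskip
\noindent\textbf{Theorem (Carlstein 2020).} \emph{Let $U$ be a rich domain over three alternatives, and let $F$ be a voting rule on $U$, with nongeneric ties in the sense of G, that satisfies P, A, N and WSP. Then $F=F^B$ or $F=F^C$. More precisely:}
\begin{enumerate}
\item \emph{if $U$ is a Condorcet cycle, then $F=F^B$;}
\item \emph{$U$ cannot properly contain a Condorcet cycle;}
\item \emph{if $U$ contains no Condorcet cycle, then $F=F^C$.}
\end{enumerate}
\medskip

We prove the three parts in three steps, a division that Carlstein takes from Dasgupta and Maskin. Carlstein's first step has thirteen cases, the second has three, and the third treats three domains one at a time. The cases are then subdivided according to $\varepsilon$, with separate inductions.

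Here $\varepsilon$ is used once, in Lemma~1, and the underlying case analysis is replaced as well. In Step~1, one inequality and a limit at the uniform profile produce the Borda Count. In Step~2, a single profile gives the contradiction. In Step~3, one argument covers all the remaining domains.

One could instead try to pass from small coalitions to large ones, in the spirit of Barber\`a, Berga and Moreno (2010), and then quote Theorem~6. That route would still need the whole proof of Theorem~6. We use no outside result, and since SP implies WSP, the argument below proves Theorem~6 too.

\section*{Step 1}

We first show that a winner keeps winning when voters move to rankings that put it first, or away from rankings that put it last. This lemma, like Lemma~2 below, holds on any domain and under any naming of the alternatives.

\medskip
\noindent\textbf{Lemma 1.} \emph{Let $F$ be a voting rule satisfying A and WSP. Suppose that $F(u)=x$ and that $v$ has a winner. Then $F(v)=x$ if either}
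\begin{enumerate}
\item[(a)] \emph{$v(r)<u(r)$ for every $r$ that occurs in $v$ and does not put $x$ first, or}
\item[(b)] \emph{$v(r)>u(r)$ for every $r$ that occurs in $u$ and does not put $x$ last.}
\end{enumerate}

\begin{proof}
A profile $w$ can be turned into a profile $w'$ by a coalition of size $d(w,w')=\frac12\sum_r|w(r)-w'(r)|$, drawn only from the rankings that lose weight.

Let $V$ be the set of rankings that occur in $u$ or in $v$. In the passage from $u$ to $v$,
\begin{itemize}
\item under (a), every ranking in $V$ without $x$ first strictly loses weight;
\item under (b), every ranking in $V$ without $x$ last strictly gains weight.
\end{itemize}
Take $n>1/\varepsilon$ and put $u_j=u+\frac jn(v-u)$ for $0\le j\le n$. Each passage from $u_j$ to $u_{j+1}$ has the same property, and $d(u_j,u_{j+1})<\varepsilon$. These are finitely many strict inequalities. So by G we can keep them all while moving $u_1,\dots,u_{n-1}$ slightly to profiles on $V$ that have winners.

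If $F(v)\ne x$, then $F(u_j)=x\ne F(u_{j+1})$ for some $j$. Under (a), voters who rank $x$ first can turn $u_{j+1}$ into $u_j$, and so elect $x$. Under (b), voters who rank $x$ last can turn $u_j$ into $u_{j+1}$, and so unseat $x$. Either coalition has size less than $\varepsilon$, contrary to WSP.
\end{proof}

Now let $U$ be a Condorcet cycle. After renaming, $U=U^{CC}$. Write $(a,b,c)$ for the profile $a\cdot xyz+b\cdot yzx+c\cdot zxy$. The Borda scores of $x,y,z$ are $2a+c$, $2b+a$, $2c+b$. Thus $x$ leads $y$ by $1-3b$ and leads $z$ by $3a-1$, so
\begin{equation}\label{borda}
x\in F^B(a,b,c)\iff b\le \tfrac13\le a .
\end{equation}
The rotation $x\to y\to z\to x$ preserves $U$ and turns $(a,b,c)$ into $(c,a,b)$. We claim that
\begin{equation}\label{key}
F(a,b,c)=F(a',b',c')=x\quad\Longrightarrow\quad b\le a'.
\end{equation}

Suppose that $a'<b$. By G, choose $t$ with $a'<t<b$ and $1-t\ne c'$ such that $w=(1-t,t,0)$ has a winner. Since $t<b$, Lemma~1(a) gives $F(w)=x$. On the other hand, N gives $F(c',a',b')=y$. From this we get $F(w)=y$: by Lemma~1(a) if $1-t<c'$, and by Lemma~1(b), together with $t>a'$, if $1-t>c'$. This contradiction proves \eqref{key}.

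By G, there are profiles with winners arbitrarily close to $(\frac13,\frac13,\frac13)$. Rotating them, we may assume that $x$ wins at each. Now let $F(a,b,c)=x$. Using these profiles in the second position of \eqref{key} gives $b\le\frac13$, and using them in the first position gives $\frac13\le a$. So $x\in F^B(a,b,c)$ by \eqref{borda}. By rotation the same holds when $y$ or $z$ wins, and hence $F=F^B$.

\section*{Step 2}

We next show that a majority with a common ranking does not get its second choice, provided that the domain allows its first two choices to be exchanged.

\medskip
\noindent\textbf{Lemma 2.} \emph{Let $F$ be a voting rule on $U$ satisfying A, N and WSP. If $u(yxz)>\frac12$ and $xyz\in U$, then $F(u)\ne x$.}

\begin{proof}
By G and N, we can choose $t$ with $\frac12<t<u(yxz)$ such that both
\[
t\cdot yxz+(1-t)\cdot xyz\qquad\text{and}\qquad (1-t)\cdot yxz+t\cdot xyz
\]
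have winners. If $F(u)=x$, then $x$ wins at both by Lemma~1(a). But exchanging $x$ and $y$ turns one into the other, so this violates N.
\end{proof}

Suppose that $U$ properly contains a Condorcet cycle, which we may take to be $U^{CC}$. The rotation permutes the three rankings outside $U^{CC}$ cyclically, so we may also assume that $xzy\in U$. By G, choose $t$ with $\frac13<t<\frac12$ such that
\[
u=t\cdot xyz+(1-t)\cdot zxy
\]
has a winner. Step~1 applies to the restriction of $F$ to $U^{CC}$. In Borda score, $x$ leads $y$ by $1$ and leads $z$ by $3t-1>0$, so $F(u)=x$. But $u(zxy)>\frac12$ and $xzy\in U$, so Lemma~2 gives $F(u)\ne x$. This contradiction proves part~(2).

\section*{Step 3}

Finally, let $U$ be rich and contain no Condorcet cycle. Suppose that $F(u)=x$ although more than half of the voters prefer $y$ to $x$:
\begin{equation}\label{majority}
u(yxz)+u(yzx)+u(zyx)>\tfrac12 .
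\end{equation}
We may assume that $yxz\in U$. For if not, then $zxy\in U$ by richness, and the majority in \eqref{majority} ranks $x$ last, so we can exchange the names of $y$ and $z$.

Let $V$ be the set of rankings in $U$ that do not put $x$ last. There is a profile $v$ on $V$ with
\[
F(v)=x\qquad\text{and}\qquad v(yxz)>\tfrac12 .
\]
Indeed, if $u$ is a profile on $V$, take $v=u$. If not, transfer the weight outside $V$ to the rankings in $V$, giving some to each and nearly all to $yxz$. Then $v(r)>u(r)$ for all $r\in V$, and $v(yxz)>\frac12$ by \eqref{majority}. By G we can keep these strict inequalities and arrange that $v$ has a winner. That winner is $x$ by Lemma~1(b).

Lemma~2 now shows that $xyz\notin U$, so $zyx\in U$ by richness. Then $xzy\notin U$, since it would complete a Condorcet cycle with $yxz$ and $zyx$. So $yzx\in U$, again by richness. No ranking in $U$ puts $x$ first, and therefore
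\[
v=s\cdot yxz+(1-s)\cdot zxy,\qquad s>\tfrac12 .
\]
By P we have $s<1$, so $zxy\in U$. By G, choose $t$ with $\frac12<t<s$ such that
\[
w=t\cdot yzx+(1-t)\cdot zxy
\]
has a winner. It is not $x$, by P, since everyone prefers $z$ to $x$. It is not $z$, by Lemma~2, since $w(yzx)>\frac12$ and $zyx\in U$. So $F(w)=y$. As $1-s<1-t$, Lemma~1(a) gives $F(v)=y$, which contradicts $F(v)=x$.

Hence every winner is preferred to each rival by at least half of the voters. That is, $F=F^C$, and the theorem is proved. \qed

\section*{Acknowledgements}

The theorem is due to Carlstein (2020). The device of cutting a large deviation into small ones is due to Dasgupta and Maskin (2019, 2020), and Carlstein uses it throughout. Lemma~1 adapts, to small coalitions and to ties, the familiar fact that strategy-proofness implies monotonicity (Muller and Satterthwaite 1977; for the monotonicity condition see also Maskin 1999). Lemma~2 is the symmetry argument of May (1952). That argument, the comparison of a profile with its rotation, and the reduction to profiles with two rankings all appear in Carlstein's proof as well.

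\section*{References}

{\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Barber\`a, Salvador, Dolors Berga, and Bernardo Moreno. 2010. ``Individual versus group strategy-proofness: When do they coincide?'' \textit{Journal of Economic Theory} 145(5):1648--1674.

Barbie, Martin, Clemens Puppe, and Attila Tasn\'adi. 2006. ``Non-manipulable domains for the Borda count.'' \textit{Economic Theory} 27(2):411--430.

Carlstein, Anne Elizabeth. 2020. \textit{Exploring Weak Strategy-Proofness in Voting Theory.} Senior thesis, Harvard University. arXiv:2005.07521.

Dasgupta, Partha, and Eric Maskin. 2019. ``Elections and Strategic Voting: Condorcet and Borda.'' Working paper.

Dasgupta, Partha, and Eric Maskin. 2020. ``Strategy-Proofness, Independence of Irrelevant Alternatives, and Majority Rule.'' \textit{American Economic Review: Insights} 2(4):459--474.

Maskin, Eric. 1999. ``Nash Equilibrium and Welfare Optimality.'' \textit{Review of Economic Studies} 66(1):23--38.

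May, Kenneth O. 1952. ``A Set of Independent Necessary and Sufficient Conditions for Simple Majority Decision.'' \textit{Econometrica} 20(4):680--684.

Muller, Eitan, and Mark A. Satterthwaite. 1977. ``The equivalence of strong positive association and strategy-proofness.'' \textit{Journal of Economic Theory} 14(2):412--418.
\par}

\end{document}
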